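# Optimal Minimization Principles and Interlacing Inequalities for the Linear Response Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the linear response eigenvalue problem with $n\times n$ positive semi-definite blocks $K$ and $M$, one of them definite, Bai and Li proved a trace minimization principle and Cauchy-like interlacing inequalities. They asked whether a condition number in the latter can be removed or replaced. We strengthen both results and answer the question. First, we bound the increase of the trace minimum when the angle between the two trial subspaces is restricted. The bounds are optimal for subspaces of dimension at most $n/2$. Second, we show that the condition number cannot be removed, and find the optimal constant. Third, for definite $K$ and $M$ and coinciding subspaces, we replace it by the ratio $\gamma$ of the extreme eigenvalues of $M^{-1}K$. The best dimension-free constant for the $j$th largest Ritz value is then $\gamma^{1/2-1/(4j)}$, up to a factor of 4. For distinct subspaces such a replacement exists only for the largest Ritz value.

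**Mathematics Subject Classification.** Primary 15A42. Secondary 15A18, 65F15, 81Q15

**Key words and phrases.** linear response, minimization principle, interlacing inequalities, canonical angles, Horn inequalities.

## 1 Introduction

This paper concerns the *linear response (LR) eigenvalue problem*

$$Hz\equiv\begin{pmatrix}0&K\\ M&0\end{pmatrix}\begin{pmatrix}y\\ x\end{pmatrix}=\lambda\begin{pmatrix}y\\ x\end{pmatrix}. \tag{1.1}$$

Here $K,M\in\mathbb R^{n\times n}$ are symmetric positive semi-definite, and at least one is definite. The eigenvalues are $\pm\lambda_i$, where $0\le\lambda_1\le\dots\le\lambda_n$ and the $\lambda_i^2$ are the eigenvalues of $KM$. In the random phase approximation (RPA), the $\lambda_i$ are excitation energies and $K=A-B$, $M=A+B$, where $B$ couples excitations to de-excitations.

Extending a principle of Thouless [20], Bai and Li [3] proved that

$$\sum_{i=1}^k\lambda_i=\inf_{U^{\mathrm T}V=I_k}f(U,V),\qquad f(U,V)\stackrel{\rm def}{=}\tfrac12\operatorname{trace}(U^{\mathrm T}KU+V^{\mathrm T}MV). \tag{1.2}$$

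Call $U,V\in\mathbb R^{n\times k}$ *admissible* if $U^{\mathrm T}V=I_k$, and let $\mathcal U,\mathcal V$ be their column spaces. The *Ritz values* $\mu_1\le\dots\le\mu_k$ are the square roots of the eigenvalues of $(U^{\mathrm T}KU)(V^{\mathrm T}MV)$. The second main result of [3] is

$$\lambda_i\le\mu_i\le\frac{\sqrt\kappa}{\cos\angle(\mathcal U,\mathcal V)}\,\lambda_{i+n-k},\qquad \kappa\stackrel{\rm def}{=}\min\{\kappa(K),\kappa(M)\}, \tag{1.3}$$

where $\angle(\mathcal U,\mathcal V)$ is the largest canonical angle. Bai and Li suspected that $\sqrt\kappa$ could be dropped, or else exchanged for a quantity independent of the condition numbers.

The angle also matters in (1.2). That infimum runs over pairs whose angle may be arbitrarily close to $\pi/2$, whereas common RPA solvers work with a single subspace [18]. This leads us to study

$$\tau_k(\theta)\stackrel{\rm def}{=}\inf\{f(U,V):\ U^{\mathrm T}V=I_k,\ \angle(\mathcal U,\mathcal V)\le\theta\},\qquad 0\le\theta<\pi/2. \tag{1.4}$$

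Our results use two parameters:

$$\delta=\tfrac12\log\kappa,\qquad \omega=\tfrac14\log\kappa(M^{-1/2}KM^{-1/2}). \tag{1.5}$$

The second is defined when both $K$ and $M$ are definite. In RPA, $-\eta A\preceq B\preceq\eta A$ with $\eta<1$ implies $\tanh\omega\le\eta$, however ill-conditioned $K$ and $M$ may be. We make three contributions.

1. We prove a minimization principle under an angle constraint. With $\tanh t=\sin\theta$,
$$\sum_{i=1}^k\lambda_i\le\tau_k(\theta)\le\cosh\big((\delta-t)_+\big)\sum_{i=1}^k\lambda_i .$$
Thus (1.2) remains true on the smaller set where $\sin\angle(\mathcal U,\mathcal V)\le(\kappa-1)/(\kappa+1)$. For $\theta=0$ and definite $K,M$ we also obtain a factor that depends on $\omega$ alone. Both factors are optimal whenever $n\ge2k$.

2. For $k<n$ we determine the optimal constant in (1.3). It grows like $\sqrt\kappa$, so this factor cannot be dropped. For definite $K,M$ we give necessary and sufficient conditions on the Ritz values, given the $\lambda_i$, all canonical angles, and an upper bound on $\kappa$.

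3. For definite $K,M$ and $\mathcal U=\mathcal V$ we prove $\mu_i\le\cosh^2\omega\cdot\lambda_{i+n-k}$, and show that no smaller constant works for all $n,k,i$. For the $j$th largest Ritz value, the best constant independent of $n$ and $k$ is within a factor 4 of $e^{(2-1/j)\omega}$. For arbitrary angles we determine exactly which Ritz values can be bounded by which eigenvalues in terms of $\omega$ and the angles.

Principles like (1.2) are known for semi-definite pencils [12, 14], weighted traces [13], generalized LR problems [4], and symplectic eigenvalues [7, 17]. Ritz value errors are bounded in [19, 21] by the distance to exact deflating subspaces. To our knowledge, these works neither treat (1.4) nor settle the question about (1.3). The constant-free bound $\mu_i\le\lambda_{i+2(n-k)}$ of [3] (see also [7]) is void when $n\ge2k$. Closest to our methods are the Wielandt inequality [5, 15], the arithmetic–geometric mean inequality of Bhatia and Kittaneh [8], and Bourin's Kantorovich-type inequalities [9]. We indicate the connections where they arise.

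Section 2 relates Ritz values to canonical angles. Section 3 contains the main results, and Section 4 some concluding remarks. The longer proofs are in Appendix A.

We write $\kappa(X)$ for the spectral condition number ($\infty$ if $X$ is singular), $\sigma_j(X)$ for the $j$th largest singular value, and $e_j$ for the $j$th coordinate vector. Also, $a_+=\max\{a,0\}$, and $X\preceq Y$ means that $Y-X$ is positive semi-definite. Matrices are real unless called Hermitian, and $(X;Y)$ denotes $X$ stacked on $Y$.

## 2 Basic theory and canonical angles

### 2.1 Basic theory

For admissible $U,V$, the matrix $P=UV^{\mathrm T}$ is the projector onto $\mathcal U$ along $\mathcal V^\perp$. Every projector (idempotent) of rank $k$ arises in this way. The $\lambda_i$ are the singular values of $K^{1/2}M^{1/2}$, and the $\mu_i$ are the $k$ largest singular values of $K^{1/2}PM^{1/2}$. Applying (1.2) to $U^{\mathrm T}KU$ and $V^{\mathrm T}MV$ gives

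$$\sum_{i=1}^k\mu_i=\inf\{f(U',V'):\ U',V'\text{ admissible bases of }\mathcal U,\mathcal V\}, \tag{2.1}$$

and the infimum is attained if $K$ and $M$ are definite [3].

The quantities $\lambda_i,\mu_i,\tau_k,\delta,\omega$ are unchanged if $(K,U)$ and $(M,V)$ are interchanged, or if $(K,M)$ is replaced by $(aK,M/a)$ with $a>0$. So in proofs involving $\delta$ we assume $\kappa(M)=e^{2\delta}$, and in proofs involving $\omega$ we assume

$$e^{-2\omega}M\preceq K\preceq e^{2\omega}M. \tag{2.2}$$

The following is a balanced form of a decomposition in [3].

**Lemma 2.1.** *Let $K,M$ be definite and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. There are $X$ and $Y=X^{-\mathrm T}$ with*

$$K=Y\Lambda Y^{\mathrm T},\qquad M=X\Lambda X^{\mathrm T},\qquad \kappa(X)\le e^{\omega}.$$

*Proof.* The definite matrix $G=K^{-1/2}(K^{1/2}MK^{1/2})^{1/2}K^{-1/2}$ satisfies $GKG=M$. Hence $G^{1/2}KG^{1/2}=G^{-1/2}MG^{-1/2}$. The square of this matrix is similar to $KM$, so the matrix equals $O\Lambda O^{\mathrm T}$ with $O$ orthogonal. Take $X=G^{1/2}O$. If $Gz=gz$ with $z\neq0$, then $z^{\mathrm T}Mz=g^2z^{\mathrm T}Kz$. By (2.2), $e^{-\omega}\le g\le e^\omega$. □

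### 2.2 Canonical angles and Ritz values

Let $\theta_1\ge\dots\ge\theta_k$ be the canonical angles between $\mathcal U$ and $\mathcal V$. Define $t_l=t_l(P)\ge0$ by

$$\cosh t_l=1/\cos\theta_l,\qquad\text{or equivalently}\qquad \tanh t_l=\sin\theta_l .$$

If $U_0,V_0$ are orthonormal bases, then $P=U_0(V_0^{\mathrm T}U_0)^{-1}V_0^{\mathrm T}$, so $\sigma_l(P)=\cosh t_l$. Put $q=\min\{k,n-k\}$. Then $t_l=0$ for $l>q$, and $P$ is orthogonally similar to

$$P_{t_1}\oplus\dots\oplus P_{t_q}\oplus I_{k-q}\oplus0,\qquad P_t=\frac12\begin{pmatrix}1&e^t\\ e^{-t}&1\end{pmatrix}. \tag{2.3}$$

This is the usual canonical form of a projector. To obtain it, write $P$ as $\begin{pmatrix}I&E\\0&0\end{pmatrix}$ in an orthonormal basis and take the SVD of $E$. A $2\times2$ projector of rank one is determined up to orthogonal similarity by its norm, and $\|P_t\|_2=\cosh t$.

**Lemma 2.2.** *Let $P$ be a projector of rank $k$.*

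1. *For nonsingular $S$ and all $l$, $\ |t_l(S^{-1}PS)-t_l(P)|\le\log\kappa(S)$.*
2. *Let $t_1'\ge\dots\ge t_q'\ge0$ satisfy $|t_l'-t_l(P)|\le d$. There is a symmetric positive definite $S$ with $\kappa(S)\le e^d$ and $t_l(S^{-1}PS)=t'_l$ for $l\le q$.*

*Proof.* By (2.3), $\sigma_l(2P-I)=e^{t_l(P)}$ for $l\le q$. A similarity by $S$ changes each singular value by a factor of at most $\kappa(S)$, which proves item 1. For item 2, let $S$ be $\operatorname{diag}(e^{a_l/2},e^{-a_l/2})$ with $a_l=t_l-t_l'$ on the $l$th block of (2.3), and the identity elsewhere. □

For $l=1$, item 1 is a form of the generalized Wielandt inequality [5, 15]. Now set

$$c_l^\pm=\cosh\big((t_l\pm\delta)_+\big)\quad(l\le q),\qquad c_l^\pm=1\quad(q<l\le k).$$

**Lemma 2.3.**

1. *The Ritz values are the singular values of a product $TC$ of symmetric $k\times k$ matrices, whose respective eigenvalues $\nu_1\le\dots\le\nu_k$ and $c_1\ge\dots\ge c_k$ satisfy*
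$$\lambda_i\le\nu_i\le\lambda_{i+n-k},\qquad c_l^-\le c_l\le c_l^+. \tag{2.4}$$
2. *Conversely, prescribe $0\le\lambda_1\le\dots\le\lambda_n$, a number $\delta\ge0$, and angles of which at most $q$ are nonzero. Let symmetric $T,C$ satisfy (2.4). Then there are $K,M$ with these $\lambda_i$ and $\kappa(M)\le e^{2\delta}$, and subspaces with these angles, whose Ritz values are the singular values of $TC$.*

*Proof.* Put $N=M^{1/2}KM^{1/2}$, whose eigenvalues are $\lambda_i^2$, and $Q=M^{-1/2}PM^{1/2}$. Choose an orthonormal basis in which

$$Q=\begin{pmatrix}I_k&E\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}T^2&*\\ *&*\end{pmatrix},\qquad T\succeq0, \tag{2.5}$$

and let $C=(I+EE^{\mathrm T})^{1/2}$. The $\mu_i^2$ are the $k$ largest eigenvalues of $Q^{\mathrm T}NQ$, that is, the eigenvalues of $TC^2T$. Also $c_l=\cosh t_l(Q)$. So (2.4) follows from Cauchy's interlacing theorem and Lemma 2.2.

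For item 2 we use the converse of Cauchy's theorem, due to Fan and Pall [10]. By the first condition in (2.4), $T^2$ is the leading block of a real symmetric $N$ with eigenvalues $\lambda_i^2$. Since $C^2-I\succeq0$ has rank at most $q$, it equals $EE^{\mathrm T}$ for some $E\in\mathbb R^{k\times(n-k)}$. Define $Q$ by (2.5). Then $|t_l(Q)-t_l|\le\delta$. Lemma 2.2 gives a positive definite $S$ with $\kappa(S)\le e^\delta$ such that $P=S^{-1}QS$ has the prescribed angles. Take $M=S^{-2}$ and $K=SNS$. □

## 3 Minimization principles and interlacing inequalities

If $K=M$ and $\mathcal U=\mathcal V$, the LR problem and its projection reduce to symmetric eigenvalue problems. Then $\omega=0$, and Theorems 3.2 and 3.6 below give the classical trace minimum and Cauchy's upper bound with constant 1. The latter is not a consequence of (1.3).

### 3.1 Minimization principles

**Theorem 3.1.** *Suppose that one of $K,M$ is definite. Let $0\le\theta<\pi/2$ and $\tanh t=\sin\theta$. Then*

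$$\sum_{i=1}^k\lambda_i\le\tau_k(\theta)\le\cosh\big((\delta-t)_+\big)\sum_{i=1}^k\lambda_i. \tag{3.1}$$

*The factor is $1$ if $\sin\theta\ge(\kappa-1)/(\kappa+1)$, and otherwise equals*

$$\frac{(\kappa+1)-(\kappa-1)\sin\theta}{2\sqrt\kappa\,\cos\theta}.$$

*It is optimal for every $\kappa$, $\theta$ and $n\ge2k$.*

*Proof.* The lower bound follows from (1.2). Let $\mathcal Z$ be spanned by orthonormal eigenvectors of $N=M^{1/2}KM^{1/2}$ for $\lambda_1^2,\dots,\lambda_k^2$. Put $a=\min\{1,t/\delta\}$, with $a=1$ if $\delta=0$. Let $\Pi$ be the orthogonal projector onto $M^{(1-a)/2}\mathcal Z$, and set

$$P=M^{a/2}\Pi M^{-a/2},\qquad Q=M^{-1/2}PM^{1/2}=M^{-(1-a)/2}\Pi M^{(1-a)/2}.$$

By Lemma 2.2, $t_1(P)\le a\delta\le t$ and $t_1(Q)\le(1-a)\delta=(\delta-t)_+$. The range of $Q$ is $\mathcal Z$, so $T$ in (2.5) has eigenvalues $\lambda_1,\dots,\lambda_k$. Hence $\mu_i\le\|C\|_2\lambda_i\le\cosh((\delta-t)_+)\lambda_i$ for each $i$. Now use (2.1). Optimality is proved in Appendix A. □

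The next principle involves neither $\kappa(K)$ nor $\kappa(M)$.

**Theorem 3.2.** *Suppose that $K,M$ are definite. If $\sin\theta\ge\tanh\omega$, then $\tau_k(\theta)=\sum_{i=1}^k\lambda_i$. For a single trial subspace,*

$$\sum_{i=1}^k\lambda_i\le\tau_k(0)\le\phi(\omega)\sum_{i=1}^k\lambda_i,\qquad 
\phi(\omega)=\begin{cases}\cosh^2\omega,&\sinh\omega\le1,\\ 2\sinh\omega,&\sinh\omega\ge1.\end{cases} \tag{3.2}$$

*The factor $\phi(\omega)$ is optimal for every $\omega$ and $n\ge2k$.*

*Proof.* See Appendix A. □

In the other direction, large angles force $f$ strictly above the bound in (1.2) when $\lambda_1>0$.

**Theorem 3.3.** *Suppose that one of $K,M$ is definite. For all admissible $U,V$,*

$$f(U,V)\ge\sum_{i=1}^k\lambda_i\cosh\big((t_i-\delta)_+\big). \tag{3.3}$$

*For any prescribed positive $\lambda_i$, canonical angles and $\delta\ge0$, the right-hand side is attained by some $K,M,U,V$ with $\kappa\le e^{2\delta}$.*

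*Proof.* By (2.1), Lemma 2.3 and the rearrangement inequality for the trace of a product of symmetric matrices,

$$f(U,V)\ge\sum_i\sigma_i(TC)\ge\operatorname{trace}(TC)\ge\sum_i\nu_ic_i\ge\sum_i\lambda_ic_i^-.$$

For equality, take $T=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $C=\operatorname{diag}(c_1^-,\dots,c_k^-)$ in item 2 of Lemma 2.3, and choose bases attaining (2.1). □

### 3.2 Cauchy-like interlacing inequalities

**Theorem 3.4.** *Suppose that one of $K,M$ is definite, and let $U,V$ be admissible. For $1\le i\le k$,*

$$\lambda_i\le\mu_i\le\frac{(\kappa+1)+(\kappa-1)\sin\theta_1}{2\sqrt\kappa\,\cos\theta_1}\,\lambda_{i+n-k}. \tag{3.4}$$

*For every $n>k$, $i$, $\kappa$ and $\theta_1$, the upper bound is attained by some definite $K,M$ and some $U,V$.*

*Proof.* The constant is $c=\cosh(t_1+\delta)$. Lemma 2.3 gives $I\preceq C\preceq cI$, so $\nu_i\le\mu_i\le c\nu_i$, and (3.4) follows.

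For equality, prescribe $\theta_l=0$ for $l>1$. Let $\lambda_1=\dots=\lambda_{i+n-k}=1$, and let the remaining eigenvalues be $c$. Apply item 2 of Lemma 2.3 with $T=I_i\oplus cI_{k-i}$ and $C=I+(c-1)e_ie_i^{\mathrm T}$. This gives $\mu_i=c$ with $\kappa\le e^{2\delta}$, and (3.4) then forces $\kappa=e^{2\delta}$. □

**Remark 3.1.** The smallest example is $K=M^{-1}=\operatorname{diag}(e^\delta,e^{-\delta})$ with $U=V=(1,1)^{\mathrm T}/\sqrt2$. Here $\lambda_1=\lambda_2=1$, $\mu_1=\cosh\delta$ and $\omega=\delta$. Thus no function of the angle alone can serve in (1.3). ◇

We next describe all constraints on the Ritz values at once. Let $\mathbb H_k$ be the set of Horn triples $(\mathcal I,\mathcal J,\mathcal L)$ of equally large subsets of $\{1,\dots,k\}$, including the empty and the full triple [11]. They index Horn's inequalities

$$\sum_{l\in\mathcal L}g_l\le\sum_{i\in\mathcal I}a_i+\sum_{j\in\mathcal J}b_j \tag{3.5}$$

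between the decreasingly ordered eigenvalues $a,b$ of two $k\times k$ Hermitian matrices and the eigenvalues $g$ of their sum.

**Theorem 3.5.** *Prescribe $0<\lambda_1\le\dots\le\lambda_n$, a number $\delta\ge0$, and angles $\pi/2>\theta_1\ge\dots\ge\theta_k\ge0$ of which at most $q$ are nonzero. For $0<\mu_1\le\dots\le\mu_k$ the following are equivalent.*

1. *There are $K,M$ with these $\lambda_i$ and $\kappa\le e^{2\delta}$, and subspaces with these angles, whose Ritz values are the $\mu_i$.*
2. *For all $(\mathcal I,\mathcal J,\mathcal L)\in\mathbb H_k$, with complements taken in $\{1,\dots,k\}$,*

$$\prod_{l\in\mathcal L}\mu_{k+1-l}\le\prod_{i\in\mathcal I}\lambda_{n+1-i}\prod_{j\in\mathcal J}c_j^+,\qquad
\prod_{l\notin\mathcal L}\mu_{k+1-l}\ge\prod_{i\notin\mathcal I}\lambda_{k+1-i}\prod_{j\notin\mathcal J}c_j^-. \tag{3.6}$$

*Proof.* Call $(a,b,g)$ *feasible* if it consists of the eigenvalues of two Hermitian matrices and their sum. We use two published results.

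* By [1, Theorem 4.2], $(a,b,g)$ is feasible if and only if there are real matrices with singular values $e^{a_i}$ and $e^{b_j}$ whose product has singular values $e^{g_l}$. By polar decomposition, both factors may be taken symmetric positive definite.
* Let $g$, $a^-\le a^+$ and $b^-\le b^+$ be decreasing vectors. Suppose that, for every triple in $\mathbb H_k$, (3.5) holds for $(a^+,b^+,g)$ and $\sum_{l\notin\mathcal L}g_l\ge\sum_{i\notin\mathcal I}a^-_i+\sum_{j\notin\mathcal J}b^-_j$. By [6, Proposition 3.2], $(a,b,g)$ is then feasible for some $a^-\le a\le a^+$ and $b^-\le b\le b^+$.

The converse of the second statement follows from (3.5) and the trace identity. Take $g_l=\log\mu_{k+1-l}$, $a_i^+=\log\lambda_{n+1-i}$, $a_i^-=\log\lambda_{k+1-i}$ and $b_j^\pm=\log c_j^\pm$. Then (3.6) holds exactly when the $\mu_i$ are the singular values of some $TC$ satisfying (2.4). Lemma 2.3 completes the proof. □

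### 3.3 Interlacing without the condition numbers of $K$ and $M$

Let $\Gamma_j(\omega)$ be the supremum of $\mu_{k+1-j}/\lambda_{n+1-j}$ over all $n\ge k\ge j$, all definite $K,M$ with the given $\omega$, and all $\mathcal U=\mathcal V$ of dimension $k$. It is the best constant in $\mu_i\le\Gamma_j\lambda_{i+n-k}$ for $i=k+1-j$.

**Theorem 3.6.** *We have $\Gamma_1(\omega)=\cosh\omega$, and for every $j\ge1$,*

$$\cosh^2\Big(\big(1-\tfrac1{2j}\big)\omega\Big)\le\Gamma_j(\omega)\le\min\big\{\cosh^2\omega,\ e^{(2-1/j)\omega}\big\}. \tag{3.7}$$

*In particular, $\frac14\le e^{-(2-1/j)\omega}\,\Gamma_j(\omega)\le1$ and $\sup_j\Gamma_j(\omega)=\cosh^2\omega$.*

*Proof.* See Appendix A. □

**Corollary 3.1.** *Let $K=A-B$ and $M=A+B$, where $A$ is positive definite and $-\eta A\preceq B\preceq\eta A$ with $0\le\eta<1$. Let $\mu_1\le\dots\le\mu_k$ be the positive eigenvalues of the LR problem formed from corresponding $k\times k$ principal submatrices of $K$ and $M$. Then*

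$$\lambda_i\le\mu_i\le\frac{\lambda_{i+n-k}}{1-\eta^2}.$$

*Proof.* Let $U=V$ consist of coordinate vectors, and use $\tanh\omega\le\eta$. □

**Remark 3.2.** The upper bound $\cosh^2\omega$ is the easy part of (3.7). It comes from comparing both LR problems with $(K+M)/2$. One half of this comparison is the known overestimation by the Tamm–Dancoff approximation [16], and the other is of the Kantorovich type studied in [9]. The main new assertions are the dependence on $j$ and the matching examples. ◇

For distinct subspaces the index must be shifted, and the necessary shift can be found exactly.

**Theorem 3.7.** *Fix $n$, $k$, $\omega_0\ge0$ and the canonical angles, and suppose that exactly $p$ of the angles are nonzero. Let $1\le j\le k$ and $1\le m\le n$. The ratio $\mu_{k+1-j}/\lambda_{n+1-m}$ is bounded over all definite $K,M$ with $\omega\le\omega_0$ if and only if*

$$j\ge m+\min\{p,\,m-1\}. \tag{3.8}$$

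*The ratio is at most $\cosh(t_1+\omega)$ if $j\ge2m-1$, and at most $\cosh^2\omega$ if $j\ge m+p$.*

*Proof.* See Appendix A. □

The indexing of (1.3) is $m=j$. So $\sqrt\kappa$ there can be replaced by a function of an upper bound for $\omega$ and the angles exactly when $\mathcal U=\mathcal V$ or $i=k$.

## 4 Concluding remarks

The trace principle (1.2) needs only pairs of subspaces whose angle is at most an explicit threshold. For $n\ge2k$, Theorem 3.1 gives the exact worst-case loss below that threshold. The factor $\sqrt\kappa$ in (1.3) has the right order. For definite $K,M$, it can be replaced by a measure of how far they are from being proportional, in exactly the cases listed in Theorem 3.7.

Two constants remain undetermined. One is the exact value of $\Gamma_j(\omega)$ for $j\ge2$. The other is the optimal factor for $\tau_k(\theta)$ in terms of $\omega$ when $0<\sin\theta<\tanh\omega$.

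## A Proofs of Theorems 3.1, 3.2, 3.6 and 3.7

For definite $K,M$ and $u\in\mathbb R$, put

$$A_u=\tfrac12(e^uK+e^{-u}M),\qquad B_u=\tfrac12(e^uK^{-1}+e^{-u}M^{-1}),\qquad h(u)=\cosh^2u+\sinh^2\omega .$$

**Lemma A.1.** *Under (2.2), $A_u\preceq h(u)B_u^{-1}$, and for all $x,y\in\mathbb R^n$,*

$$(x+y)^{\mathrm T}A_u(x+y)\le2h(u)\,\big(e^{-u}x^{\mathrm T}Kx+e^{u}y^{\mathrm T}My\big). \tag{A.1}$$

*Proof.* Both claims are invariant under a simultaneous congruence of $K$ and $M$. It therefore suffices to treat scalars $K=e^a$, $M=e^{-a}$ with $|a|\le\omega$. Then

$$A_uB_u=\cosh(u+a)\cosh(u-a)=\cosh^2u+\sinh^2a\le h(u).$$

By Cauchy–Schwarz, $(x+y)^2\le2B_u(e^{a-u}x^2+e^{u-a}y^2)$, which gives (A.1). □

For $u=0$ the first claim is the familiar reverse arithmetic–harmonic mean inequality. The next lemma refines the inequality of [8], which is the same statement without the hyperbolic cosine. A similar reduction to low rank is used in [2].

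**Lemma A.2.** *Let $K,M$ be definite, and suppose that at least $j$ of the $\lambda_i$ are $\ge\rho>0$. There are $g_1,\dots,g_j\in\mathbb R$ such that*

$$\sigma_j(A_u)\ge\rho\,\min_l\cosh(u-g_l)\qquad\text{for all }u\in\mathbb R.$$

*Proof.* Lemma 2.1 provides $X_1,Y_1\in\mathbb R^{n\times j}$ with $X_1^{\mathrm T}Y_1=I$, $K\succeq\rho Y_1Y_1^{\mathrm T}$ and $M\succeq\rho X_1X_1^{\mathrm T}$. So $A_u\succeq\frac\rho2FF^{\mathrm T}$, where $F=(e^{u/2}Y_1,\ e^{-u/2}X_1)$. Let $G=Y_1^{\mathrm T}Y_1$ have eigenvalues $e^{-g_l}$. A Schur complement of $F^{\mathrm T}F\succeq0$ shows that $X_1^{\mathrm T}X_1\succeq G^{-1}$. Hence

$$F^{\mathrm T}F\succeq\begin{pmatrix}e^uG&I\\ I&e^{-u}G^{-1}\end{pmatrix}.$$

The $j$ nonzero eigenvalues of the last matrix are $2\cosh(u-g_l)$. □

***Proof* of optimality in Theorem 3.1.** We may assume $t<\delta$. Put

$$b=\frac{\sinh\delta}{\cosh t},\qquad d=\cosh\delta-\sinh\delta\tanh t,\qquad M_0=\begin{pmatrix}2\cosh\delta-d&b\\ b&d\end{pmatrix}.$$

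Then $\det M_0=1$, the eigenvalues of $M_0$ are $e^{\pm\delta}$, and $b-d\sinh t=\sinh(\delta-t)$. Take

$$M=(M_0\otimes I_k)\oplus I_{n-2k},\qquad K=I_k\oplus\ell I_{n-k},\qquad \ell\to\infty .$$

For large $\ell$ we have $\kappa=e^{2\delta}$. Since $K^{-1/2}M^{-1}K^{-1/2}\to dI_k\oplus0$, we have $\sum_{i\le k}\lambda_i\to k/\sqrt d$.

Choose $U,V$ feasible for (1.4) with $f(U,V)\le\tau_k(\theta)+1/\ell$. By (3.1) these values are bounded. Hence $U$ and $V$ are bounded, and the last $n-k$ rows of $U$ tend to zero. Along a subsequence,

$$U\to(U_1;0;0),\qquad V\to V_*=(I;E;E')\,U_1^{-\mathrm T},\qquad E\in\mathbb R^{k\times k}.$$

The constraint $\|UV^{\mathrm T}\|_2\le\cosh t$ passes to the limit and gives $\|E\|_2\le\sinh t$. Therefore

$$U_1V_*^{\mathrm T}MV_*U_1^{\mathrm T}\succeq\frac1d\Big[I+(bI+dE)^{\mathrm T}(bI+dE)\Big]\succeq\frac{\cosh^2(\delta-t)}{d}\,I .$$

Along the subsequence it follows that

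$$\liminf\tau_k(\theta)\ge\frac12\Big(\|U_1\|_F^2+\frac{\cosh^2(\delta-t)}d\|U_1^{-1}\|_F^2\Big)\ge\cosh(\delta-t)\,\frac{k}{\sqrt d}.\qquad\square$$

***Proof* of Theorem 3.2.** Let $X_1,Y_1$ be the first $k$ columns of $X,Y$ in Lemma 2.1, and $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Then $X_1^{\mathrm T}Y_1=I$ and $X_1^{\mathrm T}KX_1=Y_1^{\mathrm T}MY_1=\Lambda_1$, so this pair attains (1.2). Its projector is $X(I_k\oplus0)X^{-1}$, and Lemma 2.2 gives $t_1\le\omega$. This proves the first assertion.

*Upper bound.* We merge the two optimal subspaces into one. Fix $u\ge0$ and put

$$W_\pm=e^{\pm u}X_1+e^{\mp u}Y_1,\qquad S=(X_1-Y_1)^{\mathrm T}(X_1-Y_1)\succeq0,\qquad \Delta=X_1^{\mathrm T}X_1-Y_1^{\mathrm T}Y_1 .$$

Direct multiplication gives

$$G\stackrel{\rm def}{=}W_+^{\mathrm T}W_-=S+4\cosh^2u\cdot I,\qquad W_\pm^{\mathrm T}W_\pm=G+(\cosh2u-1)S\pm\sinh2u\cdot\Delta .$$

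Choose $R\in\mathbb R^{k\times k}$ with $R^{\mathrm T}GR=I$ and $R^{\mathrm T}\Delta R$ diagonal. Split its columns as $R=(R_+,R_-)$ so that $\pm R_\pm^{\mathrm T}\Delta R_\pm\succeq0$. One of the two parts may be empty. The matrices $F_\pm=W_\pm R_\pm$ satisfy

$$F_+^{\mathrm T}F_-=0,\qquad F_\pm^{\mathrm T}F_\pm\succeq I .$$

Let $Z_\pm=F_\pm(F_\pm^{\mathrm T}F_\pm)^{-1/2}$, so that $(Z_+,Z_-)$ has orthonormal columns. Then

$$U=(e^{u/2}Z_+,\ e^{-u/2}Z_-),\qquad V=(e^{-u/2}Z_+,\ e^{u/2}Z_-)$$

are admissible and span the same subspace. By (A.1), $W_\pm^{\mathrm T}A_{\pm u}W_\pm\preceq4h(u)\cosh u\cdot\Lambda_1$. Since $RR^{\mathrm T}=G^{-1}\preceq(4\cosh^2u)^{-1}I$,

$$\begin{aligned}f(U,V)&=\sum_\pm\operatorname{trace}(Z_\pm^{\mathrm T}A_{\pm u}Z_\pm)\le\sum_\pm\operatorname{trace}(F_\pm^{\mathrm T}A_{\pm u}F_\pm)\\
&\le4h(u)\cosh u\,\operatorname{trace}(\Lambda_1RR^{\mathrm T})\le\frac{h(u)}{\cosh u}\operatorname{trace}\Lambda_1 .\end{aligned}$$

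The choice $\cosh u=\max\{1,\sinh\omega\}$ gives (3.2).

*Optimality.* The case $\omega=0$ is trivial. Let $\omega>0$, $c=\cosh\omega$, $s=\sinh\omega$, and

$$\Sigma_0=\begin{pmatrix}c&s\\ s&c\end{pmatrix},\qquad\Sigma=(\Sigma_0\otimes I_k)\oplus I_{n-2k},\qquad D=I_k\oplus\ell I_{n-k}.$$

The pair $K=D\Sigma D$, $M=D\Sigma^{-1}D$ has parameter $\omega$. As $\ell\to\infty$, $K^{-1}M^{-1}\to c^2I_k\oplus0$, so $\sum_{i\le k}\lambda_i\to k/c$.

Choose admissible $U,V$ with $\mathcal U=\mathcal V$ and $f(U,V)\le\tau_k(0)+1/\ell$. Then $DU$ and $DV$ are bounded, so along a subsequence they have limits $\hat U,\hat V$. The top $k\times k$ blocks of the limits satisfy $U_1^{\mathrm T}V_1=I$. Since $V=U(U^{\mathrm T}U)^{-1}$ and $U^{\mathrm T}U\to U_1^{\mathrm T}U_1$,

$$\hat U=(I;E;E')\,U_1,\qquad \hat V=(I;E;E')\,U_1^{-\mathrm T},\qquad E\in\mathbb R^{k\times k}.$$

Choose $\psi\in(0,\pi/4]$ with $\tan\psi=\min\{s,1/s\}$. With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, put

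$$\Omega_0=\cos\psi\cdot I-\sin\psi\cdot\Sigma_0J=\begin{pmatrix}\cos\psi+s\sin\psi&-c\sin\psi\\ c\sin\psi&\cos\psi-s\sin\psi\end{pmatrix}.$$

Since $\det\Sigma_0=1$, we have $\Sigma_0^{1/2}J\Sigma_0^{1/2}=J$, so $\Sigma_0^{-1/2}\Omega_0\Sigma_0^{1/2}$ is a rotation. For $\Omega=(\Omega_0\otimes I_k)\oplus0$, Cauchy–Schwarz gives, along the subsequence,

$$\begin{aligned}\lim\tau_k(0)&=\tfrac12\big(\|\Sigma^{1/2}\hat U\|_F^2+\|\Sigma^{-1/2}\hat V\|_F^2\big)\ge\operatorname{trace}(\hat U^{\mathrm T}\Omega\hat V)\\
&=k(\cos\psi+s\sin\psi)+(\cos\psi-s\sin\psi)\|E\|_F^2 .\end{aligned}$$

The last term is nonnegative, and $\cos\psi+s\sin\psi=\phi(\omega)/c$. □

***Proof* of Theorem 3.6.** For arbitrary admissible $U,V$, Lemma 2.1 shows that the $\mu_i$ are the $k$ largest singular values of $\Lambda^{1/2}(X^{-1}PX)\Lambda^{1/2}$. By Lemma 2.2, $\|X^{-1}PX\|_2\le\cosh(t_1+\omega)$. The inequality $\sigma_{a+b-1}(FG)\le\sigma_a(F)\sigma_b(G)$ now yields

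$$\mu_{k+1-j}\le\cosh(t_1+\omega)\,\lambda_{n+1-m}\qquad\text{if }j\ge2m-1. \tag{A.2}$$

With $j=m=1$ and $t_1=0$, this and Remark 3.1 give $\Gamma_1=\cosh\omega$.

*Upper bound.* Let $U=V$ have orthonormal columns. Apply Lemma A.2 to the pair $U^{\mathrm T}KU,\ U^{\mathrm T}MU$ with $\rho=\mu_{k+1-j}$. We obtain $g_1,\dots,g_j$ such that

$$\sigma_j(A_u)\ge\sigma_j(U^{\mathrm T}A_uU)\ge\mu_{k+1-j}\min_l\cosh(u-g_l).$$

The LR problem for $K^{-1},M^{-1}$ has positive eigenvalues $1/\lambda_i$. Applied to this pair, Lemma A.2 gives $\sigma_{n+1-j}(B_u)\ge1/\lambda_{n+1-j}$, that is, $\sigma_j(B_u^{-1})\le\lambda_{n+1-j}$. By Lemma A.1,

$$\mu_{k+1-j}\,\min_l\cosh(u-g_l)\le h(u)\,\lambda_{n+1-j}\qquad\text{for all }u. \tag{A.3}$$

Taking $u=0$ gives $\Gamma_j\le\cosh^2\omega$. This settles $\omega=0$, where $K=M=I$ gives equality. Let $\omega>0$ from now on.

The interval $[-\omega,\omega]$ cannot be covered by $j$ open intervals of length $2\omega/j$. So it contains a point $u$ with $|u-g_l|\ge\omega/j$ for all $l$. There $h(u)\le\cosh2\omega$, and (A.3) gives

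$$\Gamma_j\le\frac{\cosh2\omega}{\cosh(\omega/j)}\le e^{(2-1/j)\omega}.$$

*Lower bound.* We construct examples with $n=3j$ and $k=j$. For $1\le l\le j$ and $1\le r\le2j$ put

$$\alpha_{2l-1}=\frac{2(l-1)\omega}{j},\qquad\alpha_{2l}=2\omega-\frac{2l\omega}j,\qquad\beta_r=\Big(2-\frac1j\Big)\omega-\alpha_r .$$

These numbers are nonnegative, and

$$\alpha_1=\alpha_{2j}=0,\qquad\alpha_{2l}+\alpha_{2l+1}=2\omega\ \ (l<j),\qquad\beta_{2l-1}+\beta_{2l}=2\omega .$$

Let $\rho$ be the left-hand side of (3.7), $D_\alpha=\operatorname{diag}(\cosh\alpha_r)$ and $D_\beta=\operatorname{diag}(\cosh\beta_r)$. Since $\cosh a\cosh b\ge\cosh^2\frac{a+b}2$,

$$\rho D_\alpha^{-1}\preceq D_\beta. \tag{A.4}$$

Let $\Sigma=\operatorname{diag}(e^\omega,e^{-\omega},\dots,e^\omega,e^{-\omega})$ have order $2j$. For $a,b\ge0$ with $a+b=2\omega$, define

$$z=z_r(a,b)=\frac{\sqrt{\sinh b}\;e_r+\sqrt{\sinh a}\;e_{r+1}}{\sqrt{\sinh2\omega}} .$$

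The addition formula for $\sinh$ and the identity $\sinh^2a+\sinh^2b+2\sinh a\sinh b\cosh(a+b)=\sinh^2(a+b)$ give

$$(e_r^{\mathrm T}z)^2\cosh a+(e_{r+1}^{\mathrm T}z)^2\cosh b=1,\qquad(z^{\mathrm T}\Sigma z)(z^{\mathrm T}\Sigma^{-1}z)=1 .$$

Let $F$ have the $j$ columns $z_{2l-1}(\beta_{2l-1},\beta_{2l})$. Let $W$ have the $j+1$ columns $e_1$, $e_{2j}$ and $z_{2l}(\alpha_{2l},\alpha_{2l+1})$ for $1\le l<j$. Within each matrix the columns have disjoint supports, so

$$F^{\mathrm T}D_\beta F=(F^{\mathrm T}\Sigma F)(F^{\mathrm T}\Sigma^{-1}F)=I_j,\qquad W^{\mathrm T}D_\alpha W=(W^{\mathrm T}\Sigma W)(W^{\mathrm T}\Sigma^{-1}W)=I_{j+1}. \tag{A.5}$$

In particular $WW^{\mathrm T}\preceq D_\alpha^{-1}$. For $0<\epsilon<1$, the matrix $N_\epsilon=(1-\epsilon)WW^{\mathrm T}+\epsilon D_\alpha^{-1}$ is definite and $N_\epsilon\preceq D_\alpha^{-1}$. Define

$$K=N_\epsilon^{-1/2}\Sigma N_\epsilon^{-1/2}\oplus\tfrac12I_j,\qquad M=N_\epsilon^{-1/2}\Sigma^{-1}N_\epsilon^{-1/2}\oplus\tfrac12I_j .$$

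This pair has parameter $\omega$. By (A.4) and (A.5), $U_1=\sqrt\rho\,N_\epsilon^{1/2}F$ satisfies $U_1^{\mathrm T}U_1\preceq I$. So $U=V=\big(U_1;(I-U_1^{\mathrm T}U_1)^{1/2}\big)$ has orthonormal columns, and

$$U^{\mathrm T}KU\succeq\rho F^{\mathrm T}\Sigma F,\qquad U^{\mathrm T}MU\succeq\rho F^{\mathrm T}\Sigma^{-1}F .$$

The eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence $\mu_1\ge\rho$ by (A.5).

The trailing blocks of $K,M$ contribute $j$ eigenvalues $\lambda_i=1/2$. For the other $2j$, the numbers $\lambda_i^{-2}$ are the eigenvalues of $\Sigma^{-1}N_\epsilon\Sigma N_\epsilon$. As $\epsilon\to0$ this matrix tends to $\Sigma^{-1}WW^{\mathrm T}\Sigma WW^{\mathrm T}$, which by (A.5) has $j+1$ eigenvalues $1$ and $j-1$ eigenvalues $0$. So the $j$th largest $\lambda_i$ tends to $1$, and $\Gamma_j\ge\rho$. □

***Proof* of Theorem 3.7.** The bound for $j\ge2m-1$ is (A.2).

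Let $j\ge m+p$ and $i=k+1-j$, so that $i\le k-p$. The space $\mathcal U\cap\mathcal V$ has dimension $k-p$. Write an orthonormal basis of it as $Z=UR=VR'$. Then $R^{\mathrm T}R'=I$. Thus the Ritz values $\mu_i'$ of $(Z,Z)$ are also Ritz values of the LR problem for $U^{\mathrm T}KU,\ V^{\mathrm T}MV$. The lower bound in (3.4) and Theorem 3.6 give

$$\mu_i\le\mu_i'\le\cosh^2\omega\cdot\lambda_{i+n-k+p}\le\cosh^2\omega\cdot\lambda_{n+1-m}.$$

So (3.8) is sufficient.

Now suppose that (3.8) fails. Put $r=m-1$ and $a=(j-r)_+$. Then $a\le\min\{p,r\}$, $2a\le j$ and $j-a\le r$. By (2.3), $P$ is an orthogonal direct sum of a zero block and $k$ projectors of rank one, of which $p$ are nonsymmetric. Select $j$ of these projectors, grouped into $j-2a$ single blocks and $a$ pairs, with a nonsymmetric block in each pair. In each group choose a unit vector $z$ as follows.

* In a single block, take $z$ with $Pz=z$.
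* In a pair, note that the symmetric part of $P_t$ has the negative eigenvalue $(1-\cosh t)/2$ when $t>0$. So we can take $z=z_1+z_2$, with one summand in each block and $z_1^{\mathrm T}Pz_1=-z_2^{\mathrm T}Pz_2<0$. Then $z^{\mathrm T}Pz=0$, while $Pz\ne0$ and $P^{\mathrm T}z\neq0$.

Let $D=I+\ell\sum zz^{\mathrm T}$, summed over these $j-a$ orthonormal vectors, and let $K=M=D^2$. Then $\omega=0$ and $\lambda_{n+1-m}=1$. The Ritz values are the nonzero singular values of $DPD$, which is block diagonal with respect to the groups.

On a single block, $z^{\mathrm T}DPDz=(1+\ell)^2$. On a pair,

$$DPD=P+\ell\,(z,\ Pz)(P^{\mathrm T}z,\ z)^{\mathrm T}.$$

The coefficient of $\ell$ has rank two, because $z$ is orthogonal to the nonzero vectors $Pz$ and $P^{\mathrm T}z$. Hence $(j-2a)+2a=j$ Ritz values tend to infinity with $\ell$, and the ratio is unbounded. □
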